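\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\cU{\mathcal{U}}
\def\cZ{\mathcal{Z}}
\def\tu{\tilde u}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}

\title{Plant-independent integral action for open-loop stable bilinear systems, with application to a counter-current heat exchanger}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study set-point regulation of square bilinear systems whose input is saturated to a box. We construct one sampled-data error feedback that depends on the box alone. It regulates every plant that is exponentially stable under all admissible constant inputs, provided the reference is reachable and the DC gain is invertible at the inputs that produce it. The distance to the regulated equilibria obeys a global exponential bound, linear in its initial value, at every rate below the slowest open-loop decay rate. No larger rate is possible over this class. If the steady-state inputs are interior to the box, the loop also has a finite linear gain from disturbances and measurement noise. Compared with the regulation theorem of Ripa, Astolfi, Hamroun and Regruto, we need no observer inequality, no model and no monotone steady-state map. The controller is time-varying and its memory grows, so we also give finite-dimensional variants with one plant-dependent parameter. The results are applied to a counter-current heat exchanger.
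\end{abstract}

\section{Introduction}

A heat exchanger actuated through a flow rate is a bilinear system, because the control multiplies the temperatures \cite{zitte}. Averaged models of power converters have the same structure \cite{simon}. Such plants are typically stable under each constant input. Their actuators saturate, few of their states are measured, and their parameters are poorly known.

Ripa, Astolfi, Hamroun and Regruto \cite{ripa} regulate single-input plants of this kind by combining an integrator, a forwarding law \cite{astolfi} and a Luenberger observer. Their main theorem gives global asymptotic and local exponential stability. It assumes that the dynamics are Hurwitz and the DC gain is nonzero at every admissible input, and that a linear matrix inequality (LMI) for the observer is feasible. The feedback uses the plant matrices and the target equilibrium. Other output-feedback designs for bilinear or state-affine systems are model-based as well. They rely on LMIs \cite{andrieu}, or give semi-global results under dissipativity \cite{sacchelli} or observability at the target \cite{brivadis}.

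Low-gain integral control needs less information \cite{davison,desoer,simpson,lorenzetti}. For nonlinear plants, these works require a monotonicity or contraction property of the steady-state map and a gain below a plant-dependent threshold. Adaptive schemes remove the threshold and give asymptotic tracking for linear plants, possibly with a static input nonlinearity \cite{townley,ryan,miller93}. Exponentially convergent extremum seeking is also available, with parameters chosen in relation to the plant \cite{yilmaz}. The closest precedent we know for a plant-independent controller with a bound linear in the initial state is that of Miller and Davison \cite{miller89}. It stabilizes linear plants with unconstrained inputs.

The aim of this work is to strengthen the main theorem of \cite{ripa} in its hypotheses and in its conclusion. We drop the LMI, allow several inputs, and require an invertible DC gain only where the reference is attained. The controller knows neither the matrices, nor the order, nor the control direction of the plant. We nevertheless obtain a global exponential estimate at every rate below the slowest open-loop decay rate. When the steady-state inputs are interior, we also obtain input-to-state stability with a linear gain. To our knowledge these properties have not been obtained with a plant-independent controller, even for stable linear plants with saturation.

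The ingredients of the controller are classical. They are long sampling periods \cite{astrom} and dwell times \cite{morse}, a search on steady-state readings \cite{teel}, a stopping test in the spirit of simplicial fixed-point methods \cite{scarf}, and an integrator corrected by a measured step response, as in dynamic matrix and internal model control \cite{cutler,garcia}. Our contribution is to scale every experiment by the measured error and to prove that the resulting exploration costs nothing in the exponent.

Section~\ref{sec:reg} states the problem and the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:hex} treats the heat exchanger. Section~\ref{sec:concl} concludes.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|\cdot|_\infty$ for the maximum norm, and $\mathbf e_l$ for the $l$-th unit vector. The Euclidean projection onto a box $J$ is $\sat_J$, and $\sat=\sat_\cU$.

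\section{Output Feedback Regulation}\label{sec:reg}

\subsection{Problem statement}

Let $\cU\subset\RR^m$ be a compact box with nonempty interior, and let $\ell$ be half the length of its shortest side. Consider
\begin{equation}\label{eq:plant}
\dot x=F_ux+bu+E+w_1,\qquad e=Cx-r,\qquad y=e+w_2,\qquad F_u:=A+\sum_{l=1}^m u^lB_l .
\end{equation}
Here $x\in\RR^n$ is the state, $u=(u^1,\dots,u^m)\in\cU$ is the input after saturation, and $r\in\RR^m$ is a constant reference. Only $y$ is measured. The perturbation $w=(w_1,w_2)$ is measurable and locally bounded.

When $F_u$ is invertible, define
\[
\pi(u):=-F_u^{-1}(bu+E),\qquad \psi(u):=C\pi(u)-r,\qquad g_u:=[B_1\pi(u),\dots,B_m\pi(u)]+b .
\]
The DC gain at $u$ is $G_u:=\psi'(u)=-CF_u^{-1}g_u$. The inputs that solve the regulator equations form the set $\cZ:=\{u\in\cU:\psi(u)=0\}$.

\begin{assumption}\label{ass}
\emph{(a)} $F_u$ is Hurwitz for every $u\in\cU$. \emph{(b)} $\cZ$ is nonempty and $G_u$ is invertible for every $u\in\cZ$.
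\end{assumption}

The set $\cZ$ is then finite. Given (a), Sard's theorem shows that (b) can fail only for a Lebesgue-null set of reachable references. We measure the regulation error and the open-loop decay by
\[
N(t):=\min_{u_*\in\cZ}\big(|x(t)-\pi(u_*)|+|u(t)-u_*|\big),\qquad
\alpha(u):=-\max\operatorname{Re}\operatorname{spec}F_u,\qquad \alpha:=\min_{u\in\cU}\alpha(u)>0 .
\]
The two properties we seek are
\begin{align}
N(t)&\le Ke^{-\lambda t}N(0)\qquad\text{when }w=0,\label{eq:ges}\\
N(t)&\le Ke^{-\lambda t}N(0)+K\sup_{0\le s\le t}|w(s)|,\label{eq:iss}
\end{align}
for all $x(0)\in\RR^n$, $u(0)\in\cU$ and $t\ge0$.

For comparison, \cite[Theorem 1]{ripa} takes $m=1$, $B=B_1$, $\cU=[\underline u,\overline u]$, $w=0$ and a reachable $r$. It assumes (a) and $G_u\ne0$ on all of $\cU$, which together imply Assumption~\ref{ass} with $\cZ$ a singleton. It also assumes, for a measured output $Dx$ and $\mu=|B|\max\{|\underline u|,|\overline u|\}$, that some $Q\succ0$, $Y$ and $\nu,\epsilon>0$ satisfy
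\begin{equation}\label{eq:lmi}
\begin{pmatrix}QA+A^\top Q-YD-D^\top Y^\top+(\nu\mu^2+2\epsilon)I&Q\\ Q&-\nu I\end{pmatrix}\preceq0 .
\end{equation}

\subsection{A plant-independent integral feedback}

The controller runs in cycles. A cycle of \emph{order} $k\ge2$ starting at time $\tau$ inherits the input $u_0=u(\tau)$ and uses the sampling times $t_i=\tau+ik$. It applies a constant input $u_i$ on $(t_{i-1},t_i]$ and reads $y_i=y(t_i)$. We write $\Delta_i=u_i-u_{i-1}$. Ties below are broken by any fixed rule.

\medskip\noindent\textbf{Step 1 (scale).} Keep $u_0$ for $k$ periods and set
\[
\delta:=\min\Big\{\ell,\max_{1\le i\le k}|y_i|\Big\}.
\]
If $\delta=0$, set $v=u_0$ and keep this input until the cycle ends.

\medskip\noindent\textbf{Step 2 (sweep).} Let $h=\delta/k^2$. Apply, for one period each, the inputs
\[
\sat(u_0+hq),\qquad q\in\mathbb Z^m,\quad |q|_\infty\le k^3,
\]
in order of nondecreasing $|q|_\infty$. Stop as soon as some cell $q+\{0,1\}^m$ has been fully visited and $0$ lies in the convex hull of its $2^m$ readings. After a stop, hold the last input, so that this step always lasts $(2k^3+1)^m$ periods. Let $v$ be the visited input whose reading has the smallest norm.

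\medskip\noindent\textbf{Step 3 (step response).} For $l=1,\dots,m$, choose $\delta_l\in\{\delta,-\delta\}$ with $v-\delta_l\mathbf e_l\in\cU$. Apply this input for $k$ periods, ending at some index $i$, and then apply $v$ for $k$ periods. Record the $l$-th columns of matrices $S_1,\dots,S_k$ as
\[
S_j\mathbf e_l:=(y_{i+j}-y_i)/\delta_l .
\]
This step ends at the index $p:=k+(2k^3+1)^m+2mk$.

\medskip\noindent\textbf{Step 4 (integral action).} Let $J:=\{u\in\cU:|u-v|_\infty\le\delta/k\}$. For $k^{3m+1}$ periods, starting with $i=p$, apply
\begin{equation}\label{eq:law}
u_{i+1}=\sat_J\Big(u_i-S_k^{-1}\Big[y_i+\sum_{j=1}^{k}(S_k-S_j)\Delta_{i+1-j}\Big]\Big).
\end{equation}
If $S_k$ is singular, keep $v$ instead.

\medskip
The bracket in \eqref{eq:law} predicts the error that would remain if $u_i$ were held forever. The cycle has duration $L_k=k(p+k^{3m+1})$, and $L_k/k^{3m+2}\to1$. Hence Step 4 takes up almost all of a long cycle. The sampling times do not depend on the data, so solutions are unique and exist for all $t\ge0$.

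\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $0<\lambda<\alpha$. Run the cycles of orders $k=2,3,4,\dots$ one after the other from $t=0$. There is a constant $K$, depending only on the plant, $r$ and $\lambda$, such that:
\begin{itemize}
\item[(a)] Estimate \eqref{eq:ges} holds. Moreover, when $w=0$, each trajectory converges to $(\pi(u_\infty),u_\infty)$ for some $u_\infty\in\cZ$, and $\limsup_{t\to\infty}t^{-1}\log N(t)\le-\alpha(u_\infty)$.
\item[(b)] If $\cZ\subset\inte\cU$, estimate \eqref{eq:iss} holds.
\end{itemize}
The order may also be frozen:
\begin{itemize}
\item[(c)] There is $k^*$, depending on the plant, $r$ and $\lambda$, such that repeating a cycle of any fixed order $k\ge k^*$ gives \eqref{eq:iss}. Here $K$ depends also on $k$, and $\cZ$ may meet the boundary of $\cU$.
\end{itemize}
\end{theorem}
\begin{proof}See Section~\ref{sec:main}.\end{proof}

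In (a) and (b), the same controller serves all plants and all $\lambda<\alpha$. Its asymptotic exponent is at least the decay rate guaranteed by the constant input $u_\infty$, which could only be computed from an exact model. In (c) the controller is periodic, has finite memory, and passes only $u$ from one cycle to the next.

\begin{remark}
The constant $K$ is not uniform over the class of plants, and we make no attempt to keep it small. With increasing orders, the memory and the reaction time of the controller grow, and the estimates are counted from $t=0$.
\end{remark}

\subsection{Limits of performance}

Call a causal map $(u(0),y)\mapsto u$ \emph{universal} if it achieves \eqref{eq:ges}, with some $K,\lambda>0$, for every plant satisfying Assumption~\ref{ass}. The next result addresses the rate, the DC-gain condition and the use of a time-varying controller.

\begin{proposition}\label{prop}
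\begin{itemize}
\item[(i)] If $A$ is Hurwitz, $\cZ\neq\emptyset$ and all $B_l$ vanish, no control with values in $\cU$ achieves \eqref{eq:ges} with $\lambda>\alpha$, even if the model and the state are known.
\item[(ii)] Append the unmeasured state $\dot\eta=F_u\eta$ to any plant satisfying Assumption~\ref{ass}. This leaves $\cZ$ and $\alpha$ unchanged. For the enlarged plant, no universal controller achieves \eqref{eq:iss} with $\lambda>\alpha$.
\item[(iii)] Let Assumption~\ref{ass}(a) hold, and let $u_*\in\inte\cU$ be an isolated point of $\cZ$ with $G_{u_*}$ singular. Then no universal controller achieves \eqref{eq:iss} with any $\lambda>0$.
\item[(iv)] Let $m=1$. No finite-dimensional controller $\dot z=f(z,e)$, $u=\sat(\phi(z,e))$ with $f,\phi$ of class $C^1$ yields, for every plant
\[
\dot x_1=-x_1+u-u_*,\quad\dot x_2=-x_2+x_1,\quad\dot x_3=-x_3+x_2,\quad e=\gamma x_3\qquad(\gamma>0,\ u_*\in\inte\cU),
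\]
a globally asymptotically and locally exponentially stable equilibrium with $e=0$.
\end{itemize}
\end{proposition}
\begin{proof}See Section~\ref{sec:prop}.\end{proof}

\subsection{Integral gain feedback}

By (iv), a smooth autonomous controller needs some plant-dependent tuning. In the setting of \cite{ripa}, a sign and one small gain suffice, again without \eqref{eq:lmi}. The following complement to Theorem~\ref{thm:main} is a variant of the low-gain argument of \cite{desoer,simpson,lorenzetti}. Bounding the integrated error is what makes it global.

\begin{theorem}\label{thm:low}
Let $m=1$ and $w=0$. Suppose that Assumption~\ref{ass}(a) holds, that $G_u\ne0$ on $\cU$, and that $\cZ=\{u_*\}$. There is $k_I^*>0$ such that, for $0<k_I<k_I^*$, the controller
\[
\dot z=-k_I\big(\sgn(G_{u_*})\tanh e+z-\sat(z)\big),\qquad u=\sat(z),
\]
makes $(x,z)=(\pi(u_*),u_*)$ globally exponentially stable.
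\end{theorem}
\begin{proof}See Section~\ref{sec:low}.\end{proof}

\subsection{Numerical illustration}

We change one entry of $b$ in the example of \cite{ripa}. Take $\cU=[0,1]$ and
\[
A=\begin{pmatrix}-1&0\\0&-2\end{pmatrix},\quad B=\begin{pmatrix}0&0\\0&-1\end{pmatrix},\quad b=\begin{pmatrix}1\\-3\end{pmatrix},\quad E=\begin{pmatrix}1\\0\end{pmatrix},\quad C=(1,\ 1).
\]
Then $\alpha=1$ and $C\pi(u)=u-2+6/(2+u)$. The DC gain changes sign at $u=\sqrt6-2$, so neither theorem of \cite{ripa} applies. The reachable references form the interval $[2\sqrt6-4,1]$. Each $r$ in its interior is produced by two interior inputs, with DC gains of opposite signs. Theorem~\ref{thm:main} gives \eqref{eq:iss} for every $\lambda<1$. At $r=2\sqrt6-4$, Proposition~\ref{prop}(iii) shows that no universal controller achieves \eqref{eq:iss}.

\section{Proofs}\label{sec:proofs}

We write $a\lesssim a'$, or $a=O(a')$, when $|a|\le ca'$. The constants $c$ may depend on the plant, $r$ and the chosen rates. They do not depend on $k$, the initial condition or $w$. The same holds for the threshold implicit in ``large $k$''. By causality we may set $w$ to zero after the time of interest, so it suffices to work with $W:=\sup_{t\ge0}|w(t)|<\infty$.

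\subsection{Estimates over one cycle}

Let Assumption~\ref{ass} hold. The maps $\pi$ and $\psi$ are smooth near $\cU$. Compactness of $\cU$ and invertibility of $G_u$ on $\cZ$ give, for $u\in\cU$ and any fixed $\beta\in(0,\alpha)$,
\begin{equation}\label{eq:basic}
|\psi(u)|\lesssim\dist(u,\cZ)\lesssim|\psi(u)|,\qquad |e^{F_ut}|\lesssim e^{-\beta t}\quad(t\ge0).
\end{equation}
By construction, all inputs of a cycle satisfy
\begin{equation}\label{eq:moves}
|u_i-u_0|\lesssim k\delta,\qquad|\Delta_i|\lesssim k\delta .
\end{equation}
The first lemma shows that the sweep locates a zero of $\psi$ and, in the interior case, does not travel much farther than necessary.

\begin{lemma}\label{lem:sweep}
Let $k$ be large. Suppose that $|y_i-\psi(u_i)|\le\theta$ for $i=k$ and throughout Step 2. Then
\[
\dist(v,\cZ)\lesssim\delta/k^2+\theta .
\]
If $\cZ\subset\inte\cU$, then also $|u_i-u_0|\lesssim\delta+\theta$ throughout the cycle.
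\end{lemma}

\begin{proof}
Let $u_*$ be a point of $\cZ$ nearest to $u_0$. Then
\begin{equation}\label{eq:near}
|u_0-u_*|\lesssim\delta+\theta .
\end{equation}
Indeed, this is trivial if $\delta=\ell$. Otherwise $|y_k|\le\delta$, and it follows from \eqref{eq:basic}. This settles the case $\delta=0$, so assume $\delta>0$.

For the first claim it suffices to find a visited input $u$ with $|\psi(u)|\lesssim h+\theta$, because $|\psi(v)|\le|\psi(u)|+2\theta$. There are three cases.
\begin{itemize}
\item If the stopping test is met, take a vertex $u$ of the stopping cell. All readings of that cell are within $O(h+\theta)$ of $\psi(u)$, and $0$ is a convex combination of them.
\item If $\theta\ge\delta$, take $u=u_0$ and use \eqref{eq:near}.
\item Otherwise the whole grid is visited, and \eqref{eq:near} gives $|u_0-u_*|\le k\delta=k^3h$ for large $k$. Some grid point is within $\sqrt m\,h$ of $u_*$, and $\sat$ does not increase that distance.
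\end{itemize}

For the second claim we may assume that $\delta+\theta$ is below a small constant, since $\cU$ is bounded. Put $R=c_1(h+\theta)$, with $c_1$ chosen below, and $\bar q=(|u_0-u_*|+R+h)/h$. Suppose that the sweep visits some $q$ with $|q|_\infty>\bar q$. Then it has already visited, without stopping, every vertex of every grid cell that meets the ball $\mathcal B=\{|u-u_*|\le R\}$. These vertices lie in $\cU$ because $u_*$ is interior and $\delta+\theta$ is small.

Let $\hat\psi$ be the continuous piecewise multilinear interpolant of their readings. On $\mathcal B$ we have $|\hat\psi-\psi|\lesssim h+\theta$. Hence
\[
|u-G_{u_*}^{-1}\hat\psi(u)-u_*|\le c(h+\theta)+cR^2\le R,
\]
if $c_1=2c$ and $\delta+\theta$ is small enough. By Brouwer's theorem, $\hat\psi$ vanishes somewhere in $\mathcal B$. Each value of $\hat\psi$ is a convex combination of the readings of one cell, so the sweep would have stopped. This is a contradiction.

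All inputs of Step 2 are therefore within $\sqrt m\,h\bar q\lesssim\delta+\theta$ of $u_0$. The later inputs are within $O(\delta)$ of $v$.
\end{proof}

Let $N_-$ and $N_+$ be the values of $N$ at the beginning and at the end of a cycle. Put $\kappa=1$ if $\cZ\subset\inte\cU$, and $\kappa=k$ otherwise.

\begin{lemma}\label{lem:global}
Let $u_*\in\cZ$ attain the minimum in $N_-$. For every $k\ge2$ we have $\delta\lesssim N_-+W$ and, throughout the cycle,
\begin{equation}\label{eq:inside}
|x(t)-\pi(u_*)|+|u(t)-u_*|\lesssim\kappa(N_-+W).
\end{equation}
For large $k$ we also have
\begin{equation}\label{eq:contract}
N_+\lesssim N_-/k+W .
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi=x-\pi(u)$, so that $|\xi(\tau)|\lesssim N_-$ and $y=\psi(u)+C\xi+w_2$. While $u$ is constant, $\dot\xi=F_u\xi+w_1$. Hence
\begin{equation}\label{eq:xi}
|\xi(t)|\le ce^{-\beta(t-t_{i-1})}\big(|\xi(t_{i-1})|+|\Delta_i|\big)+cW,\qquad t\in(t_{i-1},t_i].
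\end{equation}
The input is constant during all of Step 1, so there $|y_i|\lesssim N_-+W$. This gives $\delta\lesssim N_-+W$. For $k$ in a bounded range, \eqref{eq:inside} follows from \eqref{eq:moves} and a bounded number of iterations of \eqref{eq:xi}.

For large $k$ we have $ce^{-\beta k}\le1/2$. Then \eqref{eq:moves} and \eqref{eq:xi} yield, for all $i\ge1$,
\[
|\xi(t_i)|\lesssim e^{-\beta k}(N_-+k\delta)+W\lesssim N_-/k^2+W .
\]
So Lemma~\ref{lem:sweep} applies with $\theta\lesssim N_-/k^2+W$. Together with \eqref{eq:moves}, it gives $|u_i-u_0|\lesssim\kappa(N_-+W)$, and \eqref{eq:xi} then gives \eqref{eq:inside}. The last input is within $O(\delta/k)$ of $v$, hence within $O(N_-/k+W)$ of $\cZ$. With the bound on $\xi(t_i)$, this proves \eqref{eq:contract}.
\end{proof}

The next lemma is the central one. Up to a quadratic remainder and the perturbation, one cycle contracts at nearly the open-loop rate.

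\begin{lemma}\label{lem:local}
Let $u_*\in\cZ$ and $0<\lambda<\alpha(u_*)$. If $k$ is large and $u_*$ attains the minimum in $N_-$, then
\[
N_+\le e^{-\lambda L_k}N_-+c\,\Omega,\qquad\Omega:=W+\kappa^2(N_-+W)^2 .
\]
\end{lemma}

\begin{proof}
If $\delta=\ell$, then $1\lesssim N_-+W$, and \eqref{eq:inside} gives $N_+\lesssim\Omega$. So assume $\delta<\ell$, which means that $|y_i|\le\delta$ in Step 1. Fix $\lambda<\lambda'<\beta<\alpha(u_*)$ and put $\rho=e^{-\beta k}$, $\sigma=e^{-\lambda'k}$.

\medskip\noindent\emph{Linear model.} Write
\[
F=F_{u_*},\quad G=G_{u_*},\quad\Pi=-F^{-1}g_{u_*},\quad\Phi=e^{Fk},\quad\tilde x=x-\pi(u_*),\quad\tu=u-u_* .
\]
Then $G=C\Pi$, $|\Phi^j|\lesssim\rho^j$, and
\[
\dot{\tilde x}=F(\tilde x-\Pi\tu)+w_1+\sum_l\tu^lB_l\tilde x .
\]
By \eqref{eq:inside}, the last two terms are $O(\Omega)$ throughout the cycle. Let $\zeta_i=\tilde x(t_i)-\Pi\tu_i$, $H_j=C\Phi^j\Pi$ and $f_i=C\Phi^i\zeta_0$. Variation of constants gives, uniformly in $i$,
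\begin{align}
\zeta_i&=\Phi^i\zeta_0-\sum_{j=1}^i\Phi^j\Pi\Delta_{i+1-j}+O(\Omega),\label{eq:zeta}\\
y_i&=G\tu_i+f_i-\sum_{j=1}^iH_j\Delta_{i+1-j}+O(\Omega).\label{eq:y}
\end{align}

\medskip\noindent\emph{The visible transient is controlled by $\delta$.} The vector $\zeta_0$ may be much larger than $\delta$, since no observability is assumed. We claim that nevertheless
\begin{equation}\label{eq:free}
|f_i|\lesssim\rho^{i-n}(\delta+\Omega),\qquad i\ge1 .
\end{equation}
Let $z^n+a_1z^{n-1}+\dots+a_n$ be the characteristic polynomial of $\Phi$. Since $|a_j|\le\binom nje^{-\alpha(u_*)kj}$, we have $\sum_j|a_j|\rho^{-j}\le1/2$ for large $k$. By the Cayley--Hamilton theorem,
\[
f_i+\sum_{j=1}^na_jf_{i-j}=0,\qquad i>n .
\]
Take $k>n$. In Step 1, \eqref{eq:y} reads $y_i=G\tu_0+f_i+O(\Omega)$. The recursion at $i=n+1$ gives $(1+\sum_ja_j)G\tu_0=O(\delta+\Omega)$, and $1+\sum_ja_j\ge1/2$. Thus $f_i=O(\delta+\Omega)$ for $1\le i\le n$. The recursion now gives $|f_i|\le\rho^{i-n}\max_{1\le j\le n}|f_j|$ by induction, which is \eqref{eq:free}.

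\medskip\noindent\emph{Location of $J$.} By \eqref{eq:inside}, $\psi(u_i)=G\tu_i+O(\Omega)$. Then \eqref{eq:moves}, \eqref{eq:y} and \eqref{eq:free} give, for $i\ge k$,
\[
|y_i-\psi(u_i)|\lesssim k\rho\delta+\Omega\lesssim\delta/k^2+\Omega .
\]
Lemma~\ref{lem:sweep}, \eqref{eq:basic} and the invertibility of $G$ yield $|v-u_*|\lesssim|\psi(v)|+\Omega\lesssim\delta/k^2+\Omega$. The segment from $v$ to $u_*$ lies in $\cU$, and its points within $\delta/k$ of $v$ lie in $J$. So, for large $k$,
\begin{equation}\label{eq:J}
\dist(u_*,J)\lesssim\Omega,\qquad|\tu_i|\lesssim\delta/k+\Omega\quad(i\ge p).
\end{equation}
Our goal is to show that, at every index of the cycle,
\begin{equation}\label{eq:goal}
|\tu_i|\lesssim k(N_-+W)\sigma^{i-p}+\Omega .
\end{equation}
For $i\le p$ this follows from \eqref{eq:inside}. Let $M\ge1$ be a constant to be fixed shortly. If $\delta\le M\Omega$, then \eqref{eq:goal} follows from \eqref{eq:J} for $i\ge p$. So assume $\delta>M\Omega$.

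\medskip\noindent\emph{Accuracy of the step response.} Consider the $l$-th test of Step 3, with its index $i\ge2k$. Among $\Delta_{i-k+2},\dots,\Delta_{i+k}$, only $\Delta_{i+1}=\delta_l\mathbf e_l$ is nonzero. For $0\le j\le k$, the earlier increments enter $y_{i+j}$ through matrices $H_s$ with $s\ge k$, so they contribute $O(k\rho^k\delta)$. Also $f_{i+j}=O(\rho^k\delta)$ by \eqref{eq:free}. Hence \eqref{eq:y} gives, for $1\le j\le k$,
\[
S_j=G-H_j+O(\varepsilon),\qquad\varepsilon:=k\rho^k+\Omega/\delta .
\]
Since $H_k=O(\rho^k)$, it follows that
\begin{equation}\label{eq:S}
S_k=G+O(\varepsilon),\qquad S_k-S_j=H_j+O(\varepsilon).
\end{equation}
Fix $M$ so large that, for large $k$, the matrix $S_k$ is invertible with $|S_k^{-1}|\le2|G^{-1}|$.

\medskip\noindent\emph{Integral action.} Projection onto $J$ satisfies $|\sat_J(z)-u_*|\le|z-u_*|+\dist(u_*,J)$. Substitute \eqref{eq:y} and \eqref{eq:S} into \eqref{eq:law}, and use \eqref{eq:J} and $|f_i|\lesssim\rho^iN_-$. For $i\ge p$ this gives
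\[
|\tu_{i+1}|\lesssim\varepsilon\Big(|\tu_i|+\sum_{j=1}^k|\Delta_{i+1-j}|\Big)+\sum_{j=k+1}^i\rho^j|\Delta_{i+1-j}|+\rho^iN_-+\Omega .
\]
The expression in parentheses is $O(\delta)$. Indeed $|\tu_i|\lesssim\delta$ by \eqref{eq:J}, at most one of the $k$ increments equals $\delta_m\mathbf e_m$, and the others are differences of points of $J$. The part $\Omega/\delta$ of $\varepsilon$ therefore contributes only $O(\Omega)$. Using $|\Delta_s|\le|\tu_s|+|\tu_{s-1}|$ in the remaining terms, we find
\begin{equation}\label{eq:rec}
|\tu_{i+1}|\le c_2k\sum_{j=1}^{i+1}\rho^{\max\{k,j-1\}}|\tu_{i+1-j}|+c_2(\rho^iN_-+\Omega).
\end{equation}
For large $k$,
\[
c_2k\sum_{j\ge1}\rho^{\max\{k,j-1\}}\sigma^{-j}\le ck^2e^{\lambda'k-(\beta-\lambda')k^2}\le\tfrac12 .
\]
Choose $\Lambda\lesssim k(N_-+W)$ with $\Lambda\ge2c_2N_-$ and $\Lambda\ge|\tu_i|$ for $i\le p$. Since $\rho^i\le\sigma^{i+1-p}$, induction in \eqref{eq:rec} gives $|\tu_i|\le\Lambda\sigma^{i-p}+2c_2\Omega$ for all $i$. This proves \eqref{eq:goal}.

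\medskip\noindent\emph{Conclusion.} Insert \eqref{eq:goal} into \eqref{eq:zeta} at the last index $i=p+k^{3m+1}$. As $\rho/\sigma\le1/2$ for large $k$, we obtain
\[
N_+\lesssim|\zeta_i|+|\tu_i|\lesssim k(N_-+W)e^{-\lambda'k^{3m+2}}+\Omega .
\]
The lemma follows from $\lambda'>\lambda$, $L_k/k^{3m+2}\to1$ and $W\le\Omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We prove \eqref{eq:ges} and (b) together, so assume that $W=0$ or $\kappa=1$. Fix $\lambda<\lambda_1<\beta<\alpha$. Let $\tau_k$ be the starting time of the cycle of order $k$, and put $N_k=N(\tau_k)$ and $\varepsilon_k=e^{-\lambda_1L_k}$. Note that $\tau_k$ is of order $k^{3m+3}$.

\medskip\noindent\emph{Large states.} By \eqref{eq:basic}, the transition matrix of $\dot x=F_{u(t)}x$ over a complete period of length $k$ has norm at most $ce^{-\beta k}$. This is at most $e^{-\lambda_1k}$ for all but finitely many periods. An interval $[s,t]$ meets at most two periods incompletely. So the transition matrix over $[s,t]$ is $O(e^{-\lambda_1(t-s)})$. Since $u$ is bounded,
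\begin{equation}\label{eq:large}
N(t)\lesssim e^{-\lambda_1t}N(0)+1+W .
\end{equation}
This proves \eqref{eq:iss} when $W>1$. Assume from now on that $W\le1$. Then $\Omega\lesssim W+k^2N_k^2$.

\medskip\noindent\emph{A scalar recursion.} Combine \eqref{eq:contract} with Lemma~\ref{lem:local} at rate $\lambda_1$, and use $a+a'\le2\max\{a,a'\}$. There are $k_1\ge3$ and $c_3$ such that, for $k\ge k_1$,
\begin{equation}\label{eq:scalar}
N_{k+1}\le\max\{\varphi_k(N_k),\,c_3W\},\qquad\varphi_k(a):=a\min\{\tfrac12,\ 2\varepsilon_k+c_3k^2a\}.
\end{equation}
Enlarge $k_1$ so that $(1+1/k)^2\le4/3$ and $4\varepsilon_k^2\le\varepsilon_{k+1}$ for $k\ge k_1$.

Let $j$ be the first index $j\ge k_1$ with $e^{-\lambda_1\tau_j}N(0)\le1$. Then $N_j\lesssim1$ by \eqref{eq:large}, and
\begin{equation}\label{eq:early}
N_k\lesssim e^{-\lambda_1\tau_{k-1}}N(0)+W,\qquad3\le k\le j .
\end{equation}
If $j=k_1$, this follows from a bounded number of applications of \eqref{eq:inside}. If $j>k_1$, it follows from \eqref{eq:large}, because $e^{-\lambda_1\tau_{k-1}}N(0)>1$.

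Define $a_j=N_j$ and $a_{k+1}=\varphi_k(a_k)$. The map $\varphi_k$ is increasing and $\varphi_k(a)\le a/2$, so $N_k\le\max\{a_k,c_3W\}$ for $k\ge j$. The numbers $z_k=c_3k^2a_k$ satisfy
\[
z_{k+1}\le z_k\min\big\{\tfrac23,\ 4\max\{\varepsilon_k,z_k\}\big\}.
\]
In particular, $z_k\le\varepsilon_k$ implies $z_{k+1}\le4\varepsilon_k^2\le\varepsilon_{k+1}$.

Let $j'$ be the first index $j'\ge j$ with $z_{j'}\le\varepsilon_{j'}$. We claim that $j'-j=O(\log j)$. Since $z_j\lesssim j^2$, the factor $2/3$ brings $4z_k$ below $e^{-1}$ within $O(\log j)$ cycles. From then until $j'$ we have $4z_{k+1}\le(4z_k)^2$, so $s$ further cycles give $z_k\le e^{-2^s}$. As $L_k$ is polynomial in $k$, this is below $\varepsilon_k$ for some $s=O(\log j)$, which proves the claim.

For $k\ge j'$ we have $a_{k+1}\le3\varepsilon_ka_k$. Therefore
\begin{equation}\label{eq:ak}
a_k\le a_j\min\big\{1,\ 3^ke^{-\lambda_1(\tau_k-\tau_{j'})}\big\},\qquad k\ge j .
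\end{equation}
Also $\tau_{j'}-\tau_{j-1}\lesssim j^{3m+2}\log j$. With \eqref{eq:early}, we obtain for all $k\ge2$
\[
N_k\lesssim\exp\big(-\lambda_1\tau_k+ck^{3m+2}\log k\big)N(0)+W .
\]
On $[\tau_k,\tau_k+L_k]$, estimate \eqref{eq:inside} gives $N(t)\lesssim kN_k$ if $W=0$, and $N(t)\lesssim N_k+W$ if $\kappa=1$. Both $L_k$ and $k^{3m+2}\log k$ are $o(\tau_k)$, and $\lambda<\lambda_1$. Hence $N(t)\lesssim e^{-\lambda t}N(0)+W$. This proves \eqref{eq:ges} and (b).

\medskip\noindent\emph{Limit and asymptotic rate.} Let $w=0$. By \eqref{eq:inside}, during the cycle of order $k$ the trajectory stays within $O(kN_k)$ of one of finitely many equilibria, and $kN_k\to0$. Consecutive cycles share an endpoint, so this equilibrium is eventually a fixed one, $(\pi(u_\infty),u_\infty)$.

By Lemma~\ref{lem:local}, \eqref{eq:scalar} then holds along the trajectory for any $\lambda_1<\alpha(u_\infty)$ and all sufficiently large $k$. Starting the recursion at such an index $j$ gives \eqref{eq:ak} again. With \eqref{eq:inside}, this yields $\limsup t^{-1}\log N(t)\le-\lambda_1$, which completes (a).

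\medskip\noindent\emph{Fixed order.} Take $k$ so large that Lemmas~\ref{lem:global} and \ref{lem:local} apply, $ce^{-\beta k}\le e^{-\lambda_1k}$, and $3\varepsilon_k\le e^{-\lambda L_k}$. Constants may now depend on $k$. Estimate \eqref{eq:large} remains valid, so we may again assume $W\le1$. Since $\kappa\le k$ is now bounded, for large $k$ every cycle satisfies, whatever the position of $\cZ$,
\[
N_+\le\max\big\{N_-\min\{\tfrac12,\,2\varepsilon_k+cN_-\},\ cW\big\}.
\]
Consider the first cycle start $\tau$ with $e^{-\lambda\tau}N(0)\le1$. At $\tau$ and at all earlier cycle starts, $N(t)\lesssim e^{-\lambda t}N(0)$. This is trivial if $\tau=0$ and follows from \eqref{eq:large} otherwise. In particular $N(\tau)\lesssim1$.

From $\tau$ on, the comparison sequence falls below $\varepsilon_k/c$ within a bounded number of cycles. After that it contracts by $3\varepsilon_k\le e^{-\lambda L_k}$ per cycle. Together with \eqref{eq:inside}, this proves (c). \qed

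\subsection{Proof of Proposition~\ref{prop}}\label{sec:prop}

(i) For every admissible control, $|x(t)-e^{At}x(0)|$ is bounded by a constant. Scaling $x(0)$ to infinity in \eqref{eq:ges} gives $|e^{At}|\le Ke^{-\lambda t}$. Hence $\lambda\le\alpha$.

\medskip
For (ii) and (iii), note that a universal controller started at $u(0)=u'$ answers $y\equiv0$ with $u\equiv u'$. This follows from \eqref{eq:ges} for the plant $\dot x=-x+u$, $e=x-u'$, with $x(0)=u'$. Now take any plant satisfying Assumption~\ref{ass}(a), and set $x(0)=\pi(u')$, $u(0)=u'$, $w_1=0$ and $w_2\equiv-\psi(u')$. The closed-loop solution is then $x\equiv\pi(u')$, $u\equiv u'$.

\medskip
(ii) Choose $u'$ with $\alpha(u')=\alpha$. Along the solution above, $\eta(t)=e^{F_{u'}t}\eta(0)$. Scaling $\eta(0)$ to infinity in \eqref{eq:iss} gives $|e^{F_{u'}t}|\le Ke^{-\lambda t}$. Hence $\lambda\le\alpha$.

\medskip
(iii) Letting $t\to\infty$ in \eqref{eq:iss} gives $\dist(u',\cZ)\le K|\psi(u')|$ for all $u'\in\cU$. Take $u'=u_*+s\,d$, where $d$ is a unit vector in $\ker G_{u_*}$ and $s>0$ is small. The left side equals $s$ and the right side is $O(s^2)$, a contradiction.

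\medskip
(iv) Suppose that such a controller exists. Equilibria with $e=0$ correspond to solutions of $f(z,0)=0$, $\phi(z,0)=u_*$. By global attractivity there is exactly one solution $z(u_*)$, and it does not depend on $\gamma$.

The closed-loop Jacobian there is Hurwitz for all $\gamma>0$. Its characteristic polynomial is $p_0+\gamma p_1$, where
\[
p_0(s)=(s+1)^3\det(sI-\partial_zf),\qquad\deg p_1\le\deg p_0-3 .
\]
So the sum of the roots and the sum of their squares do not depend on $\gamma$. All real parts are negative, so the first sum bounds the real parts, and the second then bounds the imaginary parts. The coefficients therefore stay bounded as $\gamma\to\infty$, which forces $p_1=0$.

Hence $p_0$ is Hurwitz, $\partial_zf(z(u_*),0)$ is invertible, and $z(u_*)$ is an isolated zero of $f(\cdot,0)$. Distinct values of $u_*$ give distinct zeros. But a subset of a Euclidean space has at most countably many isolated points, a contradiction. \qed

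\subsection{Proof of Theorem~\ref{thm:low}}\label{sec:low}

Let $\xi=x-\pi(u)$ and $\tilde z=z-u_*$, so that $e=\psi(u)+C\xi$. The function $\sgn(G_{u_*})\psi$ is bounded on $\cU$ and has positive derivative there. Moreover, $z-\sat(z)$ and $\sat(z)-u_*$ never have opposite signs. So there is $\gamma\in(0,1]$ with
\[
\sgn(\tilde z)\big[\sgn(G_{u_*})\tanh\psi(\sat(z))+z-\sat(z)\big]\ge\gamma|\tilde z|,\qquad z\in\RR .
\]
Since $\tanh$ is $1$-Lipschitz, we have almost everywhere
\[
\tfrac{d}{dt}|\tilde z|\le-k_I\gamma|\tilde z|+k_I|C||\xi|,\qquad|\dot u|\le k_I\min\{1,|e|\}.
\]
The second bound uses that $\dot u=0$ at almost all times when $z\notin\inte\cU$.

Let $P_u\succ0$ be the solution of $F_u^\top P_u+P_uF_u=-I$, which is smooth in $u$, and let $V=(\xi^\top P_u\xi)^{1/2}$. We have $\dot\xi=F_u\xi-\pi'(u)\dot u$ and $|e|\lesssim V+|\tilde z|$. So there are $a,c_4>0$, independent of $k_I$, such that almost everywhere
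\[
\dot V\le-aV+c|\dot u|V+c|\dot u|\le-(a-c_4k_I)V+c_4k_I|\tilde z| .
\]
It follows that
\[
\tfrac{d}{dt}\big(V+\tfrac{2c_4}{\gamma}|\tilde z|\big)\le-(a-ck_I)V-c_4k_I|\tilde z| .
\]
The function being differentiated is bounded above and below by positive multiples of $|x-\pi(u_*)|+|\tilde z|$. Taking $k_I^*=a/c$ completes the proof. \qed

\section{Temperature regulation of the counter-current heat exchanger}\label{sec:hex}

\subsection{Modelling}

We use the model of \cite{ripa}, with $n_c$ compartments in each stream. For $i=1,\dots,n_c$,
\[
\dot T_i=\frac{\lambda_0}{M_1c_p}(\overline T_i-T_i)+\frac{u}{M_1}(T_{i-1}-T_i),\qquad
\dot{\overline T}_i=\frac{\lambda_0}{M_2c_p}(T_i-\overline T_i)+\frac{\overline q}{M_2}(\overline T_{i+1}-\overline T_i).
\]
The inlet temperatures $T_0$ and $\overline T_{n_c+1}$ are constant and distinct. The positive constants $M_1$, $M_2$, $c_p$, $\lambda_0$ and $\overline q$ are the two compartment masses, the specific heat, the heat transfer coefficient and the fixed flow rate. The control is the other flow rate $u\in[\underline u,\overline u]$, with $\underline u>0$. The error is $e=\overline T_1-r$.

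\subsection{Verification of the assumptions}

For this model, $F_u$ is Hurwitz and $G_u\ne0$ for every $u\in\cU$ \cite[Lemmas 2 and 4]{ripa}. Assumption~\ref{ass} therefore holds for each reachable $r$, and Theorem~\ref{thm:low} applies as well. By Theorem~\ref{thm:main}, one controller reading only $\overline T_1-r$ achieves \eqref{eq:ges} for every $n_c$ and all parameter values. It achieves \eqref{eq:iss} whenever $r$ is not an endpoint of the reachable interval.

Removing \eqref{eq:lmi} matters for this plant, as the following necessary condition shows.

\begin{lemma}\label{lem:lmi}
If \eqref{eq:lmi} is feasible, then $|A\eta|>\mu$ for every unit vector $\eta\in\ker D$.
\end{lemma}

\begin{proof}
Taking a Schur complement and evaluating it at $\eta$ gives
\[
2\eta^\top QA\eta+\nu\mu^2+2\epsilon+|Q\eta|^2/\nu\le0 .
\]
Since $\nu\mu^2+|Q\eta|^2/\nu\ge2\mu|Q\eta|$, we obtain $\mu|Q\eta|<|Q\eta||A\eta|$.
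\end{proof}

In \cite{ripa} the measured output is $Dx=\overline T_1$, so the unit vector $\eta$ along $T_1$ lies in $\ker D$. Table 1 of that paper gives, in SI units, $\lambda_0=35$, $c_p=4186$, $M_1=0.0503$, $M_2=0.707$ and $\overline u=0.05$. Hence, for every $n_c$,
\[
|A\eta|=\frac{\lambda_0}{c_p}\sqrt{M_1^{-2}+M_2^{-2}}<0.17,\qquad\mu\ge\frac{\overline u}{M_1}>0.99 .
\]
With these values as printed, \eqref{eq:lmi} is infeasible, although numerical feasibility is reported in \cite{ripa}. This does not bear on the measurements presented there. It means that this exchanger lies outside the hypotheses of \cite[Theorem 1]{ripa}, whereas Theorems~\ref{thm:main} and \ref{thm:low} cover it for any $\underline u\in(0,\overline u)$.

\section{Conclusion and perspectives}\label{sec:concl}

Stability under constant inputs and an invertible DC gain at the steady-state inputs suffice for global exponential regulation of a square saturated bilinear system. One controller, depending only on the input box, achieves every rate below $\alpha$, and no larger rate is possible over the class. When the steady-state inputs are interior, the same controller has a finite linear gain from disturbances and noise.

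The results are theoretical. The cycle lengths were chosen to keep the proofs short, and the controller has not been tested on hardware. It remains open whether all rates below $\alpha$ can be reached by a robust plant-independent controller with bounded memory, and whether the construction extends to periodic references.

\end{document}
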